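\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\p}{\mathbf{p}}
\newcommand{\paths}{\mathcal{P}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}
\pagestyle{headings}
\mainmatter

\title{Bottleneck Routing Games with Inverse-Factorial Price of Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a \emph{bottleneck routing game}, unit-weight players choose paths selfishly, and the outcome is judged by its maximum edge congestion. Kannan and Busch showed that exponential player costs give price of anarchy $O(\log L\cdot\log m)$ on networks with $m$ edges and paths of length at most $L$, and later improved this to $O(\log m)$. We introduce \emph{factorial bottleneck games}, whose edge cost function is chosen from $m$ alone. For every $m\ge1631$ their price of anarchy is at most
\[
\Lambda(m)=\min\{\lambda\ge1:\ \lambda\lfloor \eu\,\lambda!\rfloor\ge m\}
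=(1+o(1))\frac{\log m}{\log\log m}.
\]
If parallel edges are allowed, this value is exactly optimal among all player costs that do not depend on the strategy sets and under which greedy moves always terminate. On simple graphs it is optimal up to an additive $1$. We also determine the worst-case price of anarchy of the original exponential games up to a factor $1+o(1)$ as $m\to\infty$, uniformly in $L$.
\end{abstract}

\section{Introduction}
\label{section:intro}

When the users of a network pick their own routes, a few links may end up carrying much more traffic than necessary. We model this situation as a game with $N$ players. Each player sends one packet along a single path from a prescribed strategy set and tries to minimize its own cost. The congestion $C_e$ of an edge $e$ is the number of chosen paths through it, and the social cost is the \emph{bottleneck} $C=\max_e C_e$.

The bottleneck matters in practice because the busiest link limits throughput and, in a wireless network, drains its nodes first~\cite{BO07}. It matters in theory because packets on paths of length at most $D$ can be scheduled in $O(C+D)$ steps~\cite{LMR94}. The loss due to selfishness is measured by the \emph{price of anarchy} ($PoA$)~\cite{KP99}, the largest ratio between the bottleneck of a Nash equilibrium and the optimal bottleneck $C^*$.

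This ratio depends on what the players pay. Suppose that the network has at most $m$ edges and that all strategies have length at most $L$. If a player pays the largest congestion on its path, the price of anarchy can be $\Omega(L)$~\cite{BM09}. Kannan and Busch~\cite{KB10a} proposed to charge $\sum_{e}2^{C_e}$ along the path instead. For these \emph{exponential bottleneck games} they obtained $PoA=O(\log L\cdot\log m)$, and afterwards $PoA=O(\log m)$~\cite{KB10b}. Here we ask how far a good choice of player costs can reduce the price of anarchy.

\subsection{Contributions}

Let $a_0=1$ and $a_c=c\,a_{c-1}+1$. Then $a_c=\sum_{j=0}^{c}c!/j!$, which equals $\lfloor\eu\,c!\rfloor$ for $c\ge1$. Define
\begin{equation}
\Lambda(m)=\min\{\lambda\ge1:\ \lambda a_\lambda\ge m\}.
\label{eqn:Lambda}
\end{equation}
Stirling's formula gives $\Lambda(m)=(1+o(1))\log m/\log\log m$. Since $5a_5=1630$, we have $\Lambda(m)\ge6$ exactly when $m\ge1631$.

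We introduce \emph{factorial bottleneck games}, in which a player pays $\sum_e f(C_e)$ along its path. The function $f$ is explicit and non-decreasing. It is determined by $m$ and needs no knowledge of the topology, $L$, $N$ or $C^*$. Our main result (Theorem~\ref{theorem:upper}) is that for every $m\ge1631$ these games satisfy
\begin{equation}
PoA\le\Lambda(m).
\label{eqn:main}
\end{equation}
For smaller networks we get $PoA\le6$. As an example, with $10^9$ edges the price of anarchy of factorial games is at most $11$, while that of exponential games can reach $26$.

The bound (\ref{eqn:main}) is exact. Consider any player costs that do not depend on the strategy sets and under which greedy moves always terminate. The costs may be non-additive, may differ between edges and between players, and may depend on the entire routing. We show that some game on $m$ parallel edges then has $PoA\ge\Lambda(m)$, and some game on a simple graph with at most $m$ edges has $PoA\ge\Lambda(m)-1$ (Theorem~\ref{theorem:lower}). So for $m\ge1631$ and the best such costs, arbitrary networks are no worse than parallel links.

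Factorial games also behave well away from pure equilibria (Theorem~\ref{theorem:robust}). For $m\ge1631$, every mixed or coarse correlated equilibrium has expected bottleneck at most $\Lambda(m)C^*+3$. Moreover, greedy moves of largest gain reach a routing with $C\le\Lambda(m)C^*$ in a number of steps polynomial in $m$ and $N$.

We then return to exponential games and find their worst-case price of anarchy, including the leading constant (Theorem~\ref{theorem:exp}). With parallel edges allowed and logarithms in base 2, it equals
\begin{equation}
(1+o(1))\,\frac{s\,\log m}{s+\log\log m},\qquad s=\lfloor\log L\rfloor+1,
\label{eqn:exp}
\end{equation}
as $m\to\infty$, uniformly in $L$. Thus exponential costs lose a factor of at least $2-o(1)$ against (\ref{eqn:main}) once $L\ge2$, and a factor $\Theta(\log\log m)$ once $L\ge\log m$. Finally, the dependence of $f$ on $m$ is needed: any one positive non-decreasing edge cost function, used for all networks, has worst-case price of anarchy $\Omega(\log m)$ (Proposition~\ref{prop:fixed}).

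\subsection{Related Work}

Banner and Orda~\cite{BO07} and Busch and Magdon-Ismail~\cite{BM09} studied games in which a player pays the bottleneck of its own path. The latter proved $PoA=O(L+\log n)$ on graphs with $n$ nodes. Kannan, Busch and Vasilakos~\cite{KBV10} obtained $\Theta(m^{1/(d+1)})$ for the edge cost $C_e^d$ with constant $d$. Exponential edge costs had earlier been used for online routing by Aspnes \emph{et al.}~\cite{AAFPW97}.

The closest papers are \cite{KB10a,KB10b}. The bound $O(\log m)$ of~\cite{KB10b}, which is tight for exponential games with unrestricted $L$, is the best that we have seen stated for bottleneck games on general networks. Besides its headline bound, \cite{KB10a} states for $C^*=1$ an implicit bound $\kappa\log(\kappa L^*)\le\log L^*\cdot\log m$, where $L^*$ is the longest optimal path length. This already has the order of magnitude of (\ref{eqn:exp}). Theorem~\ref{theorem:exp} adds the leading constant and a matching lower bound for every $L$. Our upper bound proof is different from theirs, while our lower bound network follows their minimum expansion chain.

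A better bound than $O(\log m)$ can be extracted from work on total latency~\cite{CK05,ADGMS11}. For the edge cost $C_e^d$, the results of Aland \emph{et al.}~\cite{ADGMS11} show that $\sum_eC_e^{d+1}$ in an equilibrium is within a factor $\phi_d^{\,d+1}$ of its minimum, where $\phi_d=(1+o(1))d/\ln d$. Hence $C\le\phi_d\,m^{1/(d+1)}C^*$, and the best choice $d\approx\ln m$ gives $PoA\le(\eu+o(1))\Lambda(m)$. We therefore do not claim the order of growth in (\ref{eqn:main}) as new. Our result removes the factor $\eu$ and all lower order terms.

For restricted parallel links with the usual costs, the pure price of anarchy is $\Theta(\log m/\log\log m)$; see Gairing \emph{et al.}~\cite{GLMM06} and Awerbuch \emph{et al.}~\cite{AART06}. Theorem~\ref{theorem:lower} uses a layered load profile of the kind found in their lower bounds, and adds an exchange argument to handle general costs.

Summing the equilibrium conditions and regrouping by edges is a standard step~\cite{CK05}. Designing costs by a recurrence that makes the resulting inequalities tight appears in Gairing's covering games~\cite{G09}, where a similar factorial recurrence arises. Related ideas yield the optimal tolls of Paccagnan \emph{et al.}~\cite{PCFM21}. The objectives in those papers are sums over resources. For the bottleneck, the additional difficulty is that one function has to serve all values of $C^*$ without losing anything at $C^*=1$. The extensions in Theorem~\ref{theorem:robust} follow ideas of Roughgarden~\cite{R15} and Awerbuch \emph{et al.}~\cite{AAEMS08}.

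\section{Definitions}
\label{section:definitions}

\subsection{Path Routings}

We mostly keep the notation of~\cite{KB10a}. Let $G=(V,E)$ be an undirected graph, with parallel edges allowed unless we say otherwise. There are $N\ge1$ packets $\pi_1,\ldots,\pi_N$, and $\pi_i$ must travel from $u_i$ to $v_i\ne u_i$. A \emph{routing} $\p=[p_1,\ldots,p_N]$ gives each $\pi_i$ a simple path $p_i$ between these nodes. We identify a path with its set of edges. The \emph{edge-congestion} $C_e(\p)$ counts the paths that contain $e$, and the \emph{network congestion} is $C(\p)=\max_eC_e(\p)$. We drop $\p$ when it is understood. Throughout, $\log$ has base 2.

\subsection{Routing Games}

In a \emph{routing game}, each packet $\pi_i$ is a player. It has a non-empty \emph{strategy set} $\paths_i$ of paths from $u_i$ to $v_i$ and a cost function $pc_i$. We write $(q;\p_{-i})$ for the routing obtained from $\p$ by replacing $p_i$ with $q$. This replacement is a \emph{greedy move} if $q\in\paths_i$ and its \emph{gain} $pc_i(\p)-pc_i(q;\p_{-i})$ is positive. A routing of the game with no greedy move is a \emph{Nash-routing}. We fix a routing $\p^*=[p_1^*,\ldots,p_N^*]$ of the game with minimum network congestion $C^*$, and set
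\[
PoA=\max\{C(\p)/C^*:\ \p\text{ is a Nash-routing}\}.
\]

\begin{definition}[Convergent cost rule]
A \emph{cost rule} takes a graph and a list of source--destination pairs, and gives each player a real-valued function $pc_i$ on the set of all routings. The strategy sets are not part of its input. The rule is \emph{convergent} if there is never an infinite sequence of greedy moves, even when all paths are allowed.
\end{definition}

Convergence is the finite improvement property of~\cite{MS96}. The bottleneck, polynomial and exponential player costs of \cite{BM09,KBV10,KB10a} are all convergent rules.

\section{Factorial Bottleneck Games and their Stability}
\label{section:stability}

Fix an integer $\lambda\ge6$. The edge cost function $f$ starts with
\begin{equation}
f(0)=0,\qquad f(c+1)=c\,f(c)+1\quad(0\le c\le\lambda),
\label{eqn:f1}
\end{equation}
so that $f(c+1)=a_c$ in this range. Each $c>\lambda$ can be written uniquely as $c=\lambda j+t$ with $j\ge1$ and $1\le t\le\lambda$. For such $c$ we set
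\begin{equation}
f(c+1)=\rho(c)f(c),\qquad
\rho(c)=\begin{cases}1&\text{if }t=1,\\ 2&\text{if }t=2,\\ c/(j+1)&\text{if }t\ge3.\end{cases}
\label{eqn:f2}
\end{equation}
For $\lambda=6$, the values $f(1),f(2),\ldots$ are
\[
1,\ 2,\ 5,\ 16,\ 65,\ 326,\ 1957,\ 1957,\ 3914,\ 17613,\ \ldots
\]
The number $c/(j+1)=\lambda-(\lambda-t)/(j+1)$ lies between $(\lambda+t)/2$ and $\lambda$. Therefore
\begin{equation}
1\le\rho(c)\le\frac{c}{j+1}\le\lambda\ \text{ for all }t,
\qquad
\rho(c)\ge\frac{\lambda+t}{2}>4\ \text{ for }t\ge3.
\label{eqn:rho}
\end{equation}
In particular, $f$ is non-decreasing.

A \emph{factorial bottleneck game of order $\lambda$} is a routing game with player costs $pc_i(\p)=\sum_{e\in p_i}f(C_e)$. Its stability follows from Rosenthal's potential~\cite{R73},
\[
\Phi(\p)=\sum_{e\in E}\sum_{c=1}^{C_e}f(c).
\]

\begin{lemma}
\label{lemma:greedy}
A greedy move decreases $\Phi$ by exactly its gain.
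\end{lemma}
\begin{proof}
If $\pi_i$ moves from $p_i$ to $q$, then $\Phi$ and $pc_i$ both decrease by $\sum_{e\in p_i\setminus q}f(C_e)-\sum_{e\in q\setminus p_i}f(C_e+1)$. \qed
\end{proof}

There are finitely many routings, so we obtain:

\begin{theorem}
\label{theorem:stability}
Factorial costs form a convergent rule. In particular, every factorial bottleneck game has a Nash-routing.
\end{theorem}

\section{Price of Anarchy}
\label{section:anarchy}

Consider a factorial bottleneck game of order $\lambda\ge6$ on a graph with $|E|\le\lambda a_\lambda$. The table lists the quantities used in the analysis.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\
\hline
$k$ & the optimal congestion $C^*\ge1$\\
$M$ & $\lambda a_\lambda$, an upper bound on $|E|$\\
$g_k(c)$ & $c\,f(c)-k\,f(c+1)$, the \emph{balance} of an edge with congestion $c$\\
$F_j$ & $f(\lambda j+1)$ for $j\ge1$, and $F_0=0$ (note that $F_1=a_\lambda$)\\
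$D_k$ & $F_{k-1}+1$\\
\hline
\end{tabular}
\end{center}

The balances measure how much the players would gain by moving to their optimal paths.

\begin{lemma}
\label{lemma:sum}
Every routing $\p$ satisfies
\[
\sum_{i=1}^N\bigl(pc_i(\p)-pc_i(p_i^*;\p_{-i})\bigr)\ \ge\ \sum_{e\in E}g_k(C_e(\p)).
\]
In a Nash-routing, therefore, the total balance is at most $0$.
\end{lemma}
\begin{proof}
We have $\sum_ipc_i(\p)=\sum_eC_ef(C_e)$. Since $f$ is non-decreasing, $pc_i(p_i^*;\p_{-i})\le\sum_{e\in p_i^*}f(C_e+1)$. Each edge lies on at most $k$ of the paths $p_i^*$, so $\sum_ipc_i(p_i^*;\p_{-i})\le k\sum_ef(C_e+1)$. \qed
\end{proof}

\subsection{Outline of Proof}

We show that every edge has balance at least $-D_k$, and that an edge with congestion above $\lambda k$ has balance at least $MD_k$. One such edge outweighs all the others together, so it cannot occur in a Nash-routing.

The cost function must achieve this for all $k$ at once. The recurrence (\ref{eqn:f1}) does it for $k=1$ with nothing to spare. The later values of $f$ come in blocks of length $\lambda$. The two slow steps at the start of a block make the balance jump just above the threshold $\lambda k$. The remaining steps of the block ending at $\lambda k$ have ratio $c/k$, the fastest growth that keeps $g_k(c)$ non-negative. For $\lambda\ge6$ this growth makes the jump large enough.

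\subsection{Price of Anarchy Bound for $C^*=1$}

This case shows where the number $\lambda a_\lambda$ comes from.

\begin{lemma}
\label{lemma:one}
If $C^*=1$, then every Nash-routing has $C\le\lambda$.
\end{lemma}
\begin{proof}
By (\ref{eqn:f1}), $g_1(c)=-1$ for $0\le c\le\lambda$. Next, $f(\lambda+1)=f(\lambda+2)=a_\lambda$ and $f(\lambda+3)=2a_\lambda$, so $g_1(\lambda+1)=g_1(\lambda+2)=M$. For $c\ge\lambda+3$, (\ref{eqn:rho}) gives $\rho(c)\le c/2$, and thus $g_1(c)\ge c\,f(c)/2\ge c\,a_\lambda>M$. If $C>\lambda$, the total balance is at least $M-(|E|-1)>0$, contrary to Lemma~\ref{lemma:sum}. \qed
\end{proof}

\subsection{Price of Anarchy Bound for Arbitrary $C^*$}

We first estimate the growth of $f$ over one block.

\begin{lemma}
\label{lemma:growth}
For every $j\ge1$ we have $F_{j+1}\ge\frac34(a_\lambda+1)F_j$. In particular, $F_{j+1}\ge2F_j$.
\end{lemma}
\begin{proof}
By (\ref{eqn:f2}) and (\ref{eqn:rho}),
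\[
\frac{F_{j+1}}{F_j}=\prod_{t=1}^{\lambda}\rho(\lambda j+t)\ \ge\ Q_\lambda:=2\prod_{t=3}^{\lambda}\frac{\lambda+t}{2}=\frac{(2\lambda)!}{2^{\lambda-3}(\lambda+2)!}.
\]
We prove $\frac43Q_\lambda\ge a_\lambda+1$ by induction on $\lambda\ge6$. For $\lambda=6$ we have $Q_6=1485$, and the claim reads $1980\ge1958$. For the inductive step,
\[
\frac{Q_{\lambda+1}}{Q_\lambda}=\frac{(\lambda+1)(2\lambda+1)}{\lambda+3}\ge\lambda+1,
\]
whereas $a_{\lambda+1}+1=(\lambda+1)a_\lambda+2\le(\lambda+1)(a_\lambda+1)$. \qed
\end{proof}

The next lemma limits how negative a balance can be.

\begin{lemma}
\label{lemma:deficit}
For all $k\ge1$ and $c\ge0$ we have $g_k(c)\ge-D_k$.
\end{lemma}
\begin{proof}
We claim that
\begin{equation}
(k-i)F_i\le F_{k-1}\qquad\text{for all }i\ge1.
\label{eqn:Fi}
\end{equation}
This is clear for $i\ge k$. For $i<k$, Lemma~\ref{lemma:growth} gives $(k-i)F_i\le2^{k-1-i}F_i\le F_{k-1}$.

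If $c\le\lambda$, then (\ref{eqn:f1}) and (\ref{eqn:Fi}) give
\[
-g_k(c)=(k-1)f(c+1)+1\le(k-1)F_1+1\le D_k.
\]
Otherwise let $c=\lambda j+t$ as in (\ref{eqn:f2}). By (\ref{eqn:rho}), $c\,f(c)\ge(j+1)f(c+1)$, so $-g_k(c)\le(k-j-1)f(c+1)$. If $j+1\ge k$, this is at most $0$. If $j+1<k$, it is at most $(k-j-1)F_{j+1}\le F_{k-1}$, by the monotonicity of $f$ and (\ref{eqn:Fi}). \qed
\end{proof}

Above the threshold $\lambda k$ the balance is large.

\begin{lemma}
\label{lemma:surplus}
Let $k\ge1$ and $c=\lambda k+r$ with $r\ge1$. Then
\[
g_k(c)\ge f(c)\qquad\text{and}\qquad g_k(c)\ge\max\{1,2^{r-3}\}\,MD_k .
\]
\end{lemma}
\begin{proof}
In the representation $c=\lambda j+t$ we have $j\ge k$. So $\rho(c)\le c/(k+1)$ by (\ref{eqn:rho}). With $\sigma=2\lambda k/(k+1)\ge\lambda$ we get
\begin{equation}
g_k(c)=(c-k\rho(c))f(c)\ge\frac{c}{k+1}f(c)\ge\frac{\sigma}{2}f(c),
\label{eqn:half}
\end{equation}
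which proves the first inequality.

Next we check that $\sigma F_k\ge MD_k$. For $k=1$ both sides equal $\lambda a_\lambda$. For $k\ge2$ we have $\sigma\ge4\lambda/3$ and $F_{k-1}\ge a_\lambda$, so Lemma~\ref{lemma:growth} gives
\[
\sigma F_k\ge\lambda(a_\lambda+1)F_{k-1}\ge\lambda a_\lambda(F_{k-1}+1)=MD_k.
\]
It remains to prove $g_k(c)\ge\max\{1,2^{r-3}\}\,\sigma F_k$.

If $r\in\{1,2\}$, then $f(c)=F_k$ and $\rho(c)=r$. Hence
\[
g_k(c)=\bigl(\lambda k-r(k-1)\bigr)F_k\ge\sigma F_k,
\]
because $\lambda k-\sigma=\frac{\sigma}{2}(k-1)\ge2(k-1)$.

Now let $r\ge3$. We have $f(\lambda k+3)=2F_k$. In the sequence $\rho(\lambda k+3),\rho(\lambda k+4),\ldots$, each term is either at least $2$, or equals $1$ and directly follows a term larger than $4$. So the first $r-3$ terms have product at least $2^{r-3}$, and $f(c)\ge2^{r-2}F_k$. Then (\ref{eqn:half}) gives $g_k(c)\ge2^{r-3}\sigma F_k$. \qed
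\end{proof}

We can now prove the main bound.

\begin{theorem}
\label{theorem:upper}
Every factorial bottleneck game of order $\lambda\ge6$ on a graph with at most $\lambda a_\lambda$ edges has $PoA\le\lambda$. In particular, for $m\ge1631$, the games of order $\Lambda(m)$ have $PoA\le\Lambda(m)$ on all graphs with at most $m$ edges.
\end{theorem}
\begin{proof}
Let $\p$ be any routing with $C>\lambda k$. Apply Lemma~\ref{lemma:surplus} to one edge of congestion $C$ and Lemma~\ref{lemma:deficit} to the other edges. Since $D_k\le g_k(C)/M$, we get
\begin{equation}
\sum_{e\in E}g_k(C_e)\ \ge\ g_k(C)-(M-1)D_k\ \ge\ \frac{g_k(C)}{M}\ \ge\ \frac{f(C)}{M}\ >\ 0.
\label{eqn:positive}
\end{equation}
By Lemma~\ref{lemma:sum}, $\p$ is not a Nash-routing. \qed
\end{proof}

The proof treats paths only as sets of edges. It therefore also covers directed graphs, and congestion games whose strategies are arbitrary sets of resources.

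\subsection{A Matching Lower Bound for Convergent Cost Rules}

The idea of the lower bound is to let the cost rule arrange the players first, and to choose the strategy sets afterwards.

\begin{theorem}
\label{theorem:lower}
For every convergent cost rule and every $m\ge1$, there is a game on $m$ parallel edges with $C^*=1$ and $PoA\ge\Lambda(m)$. There is also a game on a simple graph with at most $m$ edges that has $C^*=1$ and $PoA\ge\Lambda(m)-1$.
\end{theorem}
\begin{proof}
Let $\lambda=\Lambda(m)$. If $\lambda=1$, a single player suffices, so assume $\lambda\ge2$. Define
\[
n_\lambda=1,\qquad n_c=(\lambda-1)\frac{(\lambda-1)!}{c!}\quad(0\le c\le\lambda-1).
\]
These integers satisfy
\begin{equation}
\lambda n_\lambda-1=n_{\lambda-1},\qquad c\,n_c=n_{c-1}\quad(1\le c\le\lambda-1).
\label{eqn:layers}
\end{equation}
Their sum is $1+(\lambda-1)a_{\lambda-1}$, which is at most $m$ by (\ref{eqn:Lambda}).

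Take $m$ parallel edges between $u$ and $v$, and a subset $E_0$ of $\sum_cn_c$ of them. Take $\sum_cc\,n_c$ players with source $u$ and destination $v$. The rule now fixes all player costs. Start from any routing in which exactly $n_c$ edges of $E_0$ have congestion $c$, for each $c$.

Call a move an \emph{exchange} if it takes a player from an edge of $E_0$ with some congestion $c$ to an edge of $E_0$ with congestion $c-1$. An exchange swaps the congestions of the two edges, so it preserves all the counts $n_c$. Perform exchanges of positive gain as long as one exists. The rule is convergent, so we arrive at a routing $\p$ in which no exchange has positive gain.

We now choose the strategy sets. One player on the edge of congestion $\lambda$ gets this edge as its only strategy. By (\ref{eqn:layers}), for each $1\le c\le\lambda$, exactly $n_{c-1}$ of the other players are on edges of congestion $c$. Match them bijectively to the edges of $E_0$ with congestion $c-1$. Each of these players gets two strategies, its edge in $\p$ and its matched edge.

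Every move available in $\p$ is an exchange, so $\p$ is a Nash-routing with $C=\lambda$. If all matched players use their matched edges, no two players share an edge. Hence $C^*=1$.

For a simple graph, use the same argument with $\lfloor m/2\rfloor$ disjoint two-edge paths in place of the parallel edges. Since $a_{\lambda-1}\ge2a_{\lambda-2}$, we have
\[
m>(\lambda-1)a_{\lambda-1}\ge2\bigl((\lambda-2)a_{\lambda-2}+1\bigr),
\]
and thus $\Lambda(\lfloor m/2\rfloor)\ge\lambda-1$. \qed
\end{proof}

Theorems~\ref{theorem:stability}, \ref{theorem:upper} and~\ref{theorem:lower} together give the exact optimum.

\begin{corollary}
Let $m\ge1631$. Over all convergent cost rules, the minimum worst-case price of anarchy on graphs with at most $m$ edges, parallel edges allowed, is exactly $\Lambda(m)$. Factorial costs of order $\Lambda(m)$ attain it.
\end{corollary}

\subsection{Mixed Equilibria and Greedy Dynamics}

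A probability distribution on the routings of a game is a \emph{coarse correlated equilibrium} if $\mathbb{E}[pc_i(\p)]\le\mathbb{E}[pc_i(q;\p_{-i})]$ for all $i$ and all $q\in\paths_i$. Mixed Nash equilibria are a special case.

\begin{theorem}
\label{theorem:robust}
Consider a factorial bottleneck game of order $\lambda\ge6$ with $|E|\le M=\lambda a_\lambda$.
\begin{enumerate}
\item Every coarse correlated equilibrium has $\mathbb{E}[C]\le\lambda C^*+3$.
\item Start from any routing, and repeatedly perform a greedy move of largest gain among all players. Then a routing with $C\le\lambda C^*$ is reached after at most $(MN)^2\bigl(\ln(MN)+N\ln(\lambda+1)\bigr)$ moves.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, taking expectations in Lemma~\ref{lemma:sum} gives $\mathbb{E}[\sum_eg_k(C_e)]\le0$. All terms $g_k(C_e)+D_k$ are non-negative by Lemma~\ref{lemma:deficit}, so
\[
\mathbb{E}[g_k(C)+D_k]\le\mathbb{E}\Bigl[\sum_e\bigl(g_k(C_e)+D_k\bigr)\Bigr]\le MD_k.
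\]
On the other hand, $g_k(c)+D_k\ge(c-\lambda k-2)MD_k$ for every $c\ge0$. For $c\le\lambda k+2$ this follows from Lemma~\ref{lemma:deficit}. For larger $c$ it follows from Lemma~\ref{lemma:surplus}, because $2^{r-3}\ge r-2$ for integers $r\ge3$. Thus $\mathbb{E}[C]-\lambda k-2\le1$.

For part 2, every routing satisfies $1\le\Phi\le MNf(C)$. Also $f(C)\le(\lambda+1)^N$, since $f(1)=1$ and $f(c+1)\le(\lambda+1)f(c)$ for $c\ge1$. While $C>\lambda k$, Lemma~\ref{lemma:sum} and (\ref{eqn:positive}) provide a move with gain at least $f(C)/(MN)\ge\Phi/(MN)^2$. By Lemma~\ref{lemma:greedy}, after $\tau$ moves from such routings we have
\[
1\le\Phi\le MN(\lambda+1)^N\exp\bigl(-\tau/(MN)^2\bigr).
\]
The bound on $\tau$ follows. \qed
\end{proof}

For $\lambda=\Lambda(m)\ge6$ we have $a_\lambda\le2(\lambda-1)a_{\lambda-1}<2m$. So $M<2\lambda m$, and the number of moves is polynomial in $m$ and $N$.

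\section{Price of Anarchy of Exponential Games}
\label{section:exp}

In this section $pc_i(\p)=\sum_{e\in p_i}2^{C_e}$, as in~\cite{KB10a}. Let $W(m,L)$ be the supremum of the price of anarchy over all such games with at most $m$ edges and strategies of length at most $L$. Put
\[
s=\lfloor\log L\rfloor+1,\qquad\ell=\log\log m,\qquad B=\frac{s\log m}{s+\ell}.
\]
Then $2^{s-1}\le L<2^s$ and $B\ge\log m/(1+\ell)$.

For the upper bound, we convert each player's equilibrium condition to a base larger than $2$ before summing over the players.

\begin{lemma}
\label{lemma:base}
Let $\gamma\ge1$, $\beta=2\gamma$ and $K=4\gamma^s\min\{\gamma,2^s\}$. In a Nash-routing, every player $\pi_i$ satisfies
\[
\sum_{e\in p_i}\beta^{C_e}\le K\sum_{e\in p_i^*}\beta^{C_e}.
\]
\end{lemma}
\begin{proof}
Call the two sums $Y$ and $Y^*$. Let $c$ and $c'$ be the largest congestions in the Nash-routing on $p_i$ and $p_i^*$, respectively, and let $X=pc_i(\p)$. Then $Y\le\gamma^cX$, and the equilibrium condition gives
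\begin{equation}
2^c\le X\le2\sum_{e\in p_i^*}2^{C_e}.
\label{eqn:nash}
\end{equation}
We bound $Y$ in two ways.

First, the right side of (\ref{eqn:nash}) is less than $2^{s+1+c'}$. So $c\le c'+s$, and
\[
Y\le\gamma^{c'+s}\,2^{s+1+c'}=2^{s+1}\gamma^s\beta^{c'}\le2^{s+1}\gamma^sY^*.
\]

Second, let $H=\{e\in p_i^*:\ C_e\ge c-s-1\}$. The edges outside $H$ contribute at most $2L\cdot2^{c-s-2}<2^{c-1}\le X/2$ to the right side of (\ref{eqn:nash}). Hence $X\le4\sum_{e\in H}2^{C_e}$. For $e\in H$ we have $\gamma^c\le\gamma^{s+1}\gamma^{C_e}$, so $Y\le4\gamma^{s+1}Y^*$.

The smaller of the two bounds is at most $KY^*$. \qed
\end{proof}

\begin{lemma}
\label{lemma:expupper}
With $\beta$ and $K$ as in Lemma~\ref{lemma:base}, every Nash-routing satisfies $C\le KC^*+1+\log m/\log\beta$.
\end{lemma}
\begin{proof}
Let $T=\lceil KC^*\rceil$. We may assume $C>T$. Summing Lemma~\ref{lemma:base} over the players gives $\sum_e(C_e-T)\beta^{C_e}\le0$. An edge with congestion $C$ contributes at least $\beta^C$. An edge with congestion $c<T$ contributes at least $-\beta^{T-1}$, because $T-c\le2^{T-c-1}\le\beta^{T-c-1}$. All other contributions are non-negative. Therefore $\beta^C\le m\beta^{T-1}$, and the claim follows by taking logarithms. \qed
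\end{proof}

For the lower bound we use a recursive series-parallel network.

\begin{lemma}
\label{lemma:explower}
For every integer $h\ge1$ there is an exponential game with strategies of length at most $L$, at most $2^{h+1}h^{h/s+2}$ edges, and $PoA\ge h$.
\end{lemma}
\begin{proof}
Start with one edge labeled $h$. Process every edge $e$ with label $c\ge1$ once, as follows. Let $d=\min\{s,c\}$. Join the endpoints of $e$ by $c$ new internally disjoint paths, each with $2^{d-1}\le L$ edges, and label all new edges $c-d$. For each new path, create a player whose two strategies are this path and the edge $e$.

If each player uses the edge for which it was created, then every congestion equals the label. A player on $e$ pays $2^c$, and would pay $2^{d-1}\cdot2^{c-d+1}=2^c$ after moving. So this is a Nash-routing with $C=h$. The other strategies are pairwise edge-disjoint, which gives $C^*=1$.

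The initial edge is followed by $t=\lceil h/s\rceil\le h$ generations of edges, and labels are constant within a generation. Passing to the next generation multiplies the number of edges by $c\,2^{d-1}\le h2^d$, and the successive values of $d$ sum to $h$. So there are at most $(t+1)h^t2^h\le2^{h+1}h^{h/s+2}$ edges. \qed
\end{proof}

\begin{theorem}
\label{theorem:exp}
As $m\to\infty$, uniformly over all integers $L\ge1$,
\[
W(m,L)=(1+o(1))\,\frac{s\log m}{s+\log\log m},\qquad s=\lfloor\log L\rfloor+1.
\]
\end{theorem}
\begin{proof}
Let $m$ be large, so that $\ell\ge4$. For the upper bound take $\gamma=2^y$ with $y=(\ell-2\sqrt\ell)/s\ge0$. Since $\min\{y,s\}\le\sqrt{ys}\le\sqrt\ell$, we have
\[
\log K=2+ys+\min\{y,s\}\le2+\ell-\sqrt\ell.
\]
Thus $K\le4\cdot2^{-\sqrt\ell}\log m$. As $B\ge\log m/(1+\ell)$, it follows that $K+1=o(B)$ uniformly in $L$. Lemma~\ref{lemma:expupper} and $C^*\ge1$ now give
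\[
W(m,L)\le K+1+\frac{\log m}{1+y}=o(B)+\frac{s+\ell}{s+\ell-2\sqrt\ell}\,B=(1+o(1))B.
\]

For the lower bound take
\[
h=\left\lfloor\frac{\log m-2\ell-1}{1+\ell/s}\right\rfloor=(1-o(1))B.
\]
Then $\log h\le\ell$. The logarithm of the number of edges in Lemma~\ref{lemma:explower} is therefore at most $h(1+\ell/s)+2\ell+1\le\log m$. Hence $W(m,L)\ge h$. \qed
\end{proof}

\section{Conclusions}
\label{section:conclusions}

For networks with at most $m$ edges, where $m\ge1631$ and parallel edges are allowed, factorial costs give the smallest worst-case price of anarchy of any convergent rule, namely $\Lambda(m)$. Unlike exponential costs, they use a bound on the size of the network. One may ask whether a single edge cost function could do as well for all sizes. Two known networks, the disjoint paths of~\cite{KB10a} and the ring of~\cite{BK08}, can be adapted to show that it cannot.

\begin{proposition}
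\label{prop:fixed}
Fix a positive non-decreasing function $w$ on the positive integers, and let $pc_i(\p)=\sum_{e\in p_i}w(C_e)$. The supremum of the price of anarchy over games with at most $m$ edges is $\Omega(\log m)$, where the constant depends on $w$.
\end{proposition}
\begin{proof}
Suppose first that $w(c+1)\le b\,w(c)$ for some integer $b\ge2$ and all $c\ge1$. Join two nodes by an edge $e$ and by $h$ further disjoint paths of length $b^{h-1}$. Give each of $h$ players the edge $e$ and one private path as strategies. Since $w(h)\le b^{h-1}w(1)$, placing everyone on $e$ is a Nash-routing, while $C^*=1$. The graph has $1+hb^{h-1}\le(2b)^h$ edges, so we may take $h=\lfloor\log m/\log(2b)\rfloor$.

Otherwise the ratios $w(c+1)/w(c)$ are unbounded. For any $m\ge3$ there are then arbitrarily large $c$ with $w(c+1)\ge(m-1)w(c)$. Write $c=(m-1)x+r$ with $0\le r<m-1$, and take a ring with $m$ edges. Between the endpoints of each edge, create $r$ players who must use that edge, and $x$ players who may use either arc of the ring. When all players of the second kind use their long arcs, every edge has congestion $c$. Each of them pays $(m-1)w(c)\le w(c+1)$, so this is a Nash-routing. The short arcs give $C^*\le x+r$. Letting $c\to\infty$ shows that the supremum is at least $m-1$. \qed
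\end{proof}

The first network, with $w(c)=2^c$ and $h=26$, has fewer than $10^9$ edges. Together with $\Lambda(10^9)=11$, it gives the numerical comparison in the introduction.

Several questions remain. For $m\le1630$ we have only placed the optimum between $\Lambda(m)$ and $6$. Our costs optimize the worst ratio over all values of $C^*$, and other costs do better when $C^*$ is known to be large. Finally, we do not know the exact optimum for weighted players.

\end{document}
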